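# Lower bounds for streaming confidence intervals on the next observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard (2016) builds confidence intervals for the next observation of a regression stream when the design depends on the past, the sample size is a stopping time, and the noise level is unknown. We ask how short such intervals can be. We work in the $d$-dimensional Gaussian linear model, with parameter and features in the unit ball, a design rule hidden from the learner, a fixed confidence level, and a large known horizon $N$. The loss is the expected length in excess of the oracle interval, summed over time. Let $L=\ln(1+N/d^2)$. For unit noise level, the minimax loss has exact order $dL(d+L)$. If the noise level is only known to lie in $[1,2]$ and $d\ge2$, a further term $(NdL)^{1/3}$ is sufficient, and is necessary up to a factor $(\ln\ln N)^{1/3}$. This term disappears if the sample size is deterministic, and falls to $N^{1/3}$ if the design is deterministic. The lower bounds cover all non-randomized set-valued strategies.

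**Keywords:** adaptive design; minimax lower bounds; optional stopping; prediction intervals; self-normalization.

## 1. Introduction

**Motivation.** The intervals of Maillard (2016) are assembled from a noise quantile, a self-normalized confidence radius for the mean, and an upper confidence bound on the noise level. Even with Gaussian quantiles and tuned error probabilities, each of the last two ingredients can add at least order $\sqrt N$ to the total length over $N$ steps. The usual analysis gives $O(d\sqrt N\ln N)$. Lower bounds for the ingredients do not show that this cost is necessary, because covering the next observation does not require covering any parameter.

**Challenges.** That paper treats three difficulties together: a dependent design, a random stopping time, and an unknown noise level. A lower bound must account for their interaction. It must also allow strategies that under-cover on some histories and compensate on others.

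**Setting.** We identify each point with its feature vector and consider

$$y_n=\theta^\top x_n+R\,\xi_n,\qquad \theta,x_n\in\mathbb R^d,\quad \|\theta\|\le1,\quad\|x_n\|\le 1,$$

where the $\xi_n$ are independent standard Gaussian variables. Write $h_n=(x_i,y_i)_{i\le n}$. A *design* chooses $x_{n+1}$ from $h_n$ and a random seed independent of the noise. An *instance* consists of $\theta$, $R$ and a design. The learner is not told the design.

A *strategy* measurably maps $(h_n,x_{n+1})$ to a Borel set $\mathscr C_n\subset\mathbb R$. It may depend on $N$, $d$ and a fixed $\delta\in(0,1)$. It is *valid* on a class of instances if, in each of them,

$$\mathbb P(y_{\tau+1}\in\mathscr C_\tau)\ge1-\delta \tag{1}$$

for every stopping time $\tau\in\{1,\dots,N\}$ of the filtration $(\sigma(h_n))_n$.

Let $\phi$ and $Q$ be the standard Gaussian density and upper tail, and let $z=Q^{-1}(\delta/2)$. An oracle who knows $(\theta,R)$ needs length $2zR$. The *excess length* of a strategy is

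$$\mathcal E=\sup_{\text{instances}}\ \mathbb E\sum_{n=1}^N\big(|\mathscr C_n|-2zR\big).$$

Throughout, $L=\ln(1+N/d^2)$, so that $\ln N\le d+L$. Positive constants $c,C,C_0,C_1,\dots$ and $N_0$ depend only on $\delta$. The values of $c$ and $C$ may change between lines.

**Previous work.** Maillard's constructions rest on the self-normalized method used by Abbasi-Yadkori, Pál and Szepesvári (2011). Durand, Maillard and Pineau (2018) extend them to kernels with tuned regularization. Lower bounds under adaptive designs appear in Khamaru et al. (2021), Lattimore (2023), Chen et al. (2026), and Hu and Simchi-Levi (2026). These concern the regression function or the self-normalized martingale.

For i.i.d. data, Scharfstein and Kuchibhotla (2026) study prediction sets at random times. Hultberg, Zachariah and Ribeiro (2026) require conditional coverage at all times with high probability, and show that corrections of order $\sqrt{\ln\ln n/n}$ are optimal in their class. Liu (2026) finds a cube-root cost under a different constraint, on the number of realized errors. We know of no previous minimax analysis of (1) for adaptive regression.

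**Outline and contribution.** Section 2 relates length to coverage. Section 3 gives the minimax excess length in terms of both $N$ and $d$: up to constants for known noise, and up to $(\ln\ln N)^{1/3}$ for unknown noise when $d\ge2$. Section 4 constructs the strategies, and Section 5 proves the lower bounds.

## 2. Preliminary remarks regarding the excess length

For a Borel set $A$ of finite length and $f\in\mathbb R$, define

$$\ell(A)=|A|-2z,\qquad X(A,f)=\mathbb P(f+\xi_1\notin A)-\delta,\qquad J(A,f)=\ell(A)+\frac{X(A,f)}{\phi(z)}.$$

We start with a quantitative Neyman–Pearson lemma.

**Lemma 2.1 (Length and coverage).** *We have $J\ge0$ and*

$$|X(A,f)|\le C\sqrt{J(A,f)},\qquad \Big|\int_A(1-u^2)\phi(u)\,du-2z\phi(z)\Big|\le C\sqrt{J(A,0)}. \tag{2}$$

*Moreover, there is $C_0$ such that $\tilde\ell=\min(\ell,C_0)$ satisfies, for all $f,a\in\mathbb R$,*

$$\tilde\ell(A)+\frac{X(A,f+a)+X(A,f-a)}{2\phi(z)}\ge c\min(1,a^2). \tag{3}$$

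**Proof of Lemma 2.1:** By translation take $f=0$. With $I=[-z,z]$,

$$J(A,0)=\int_{A\triangle I}\Big|1-\frac{\phi(u)}{\phi(z)}\Big|\,du,$$

and the integrand is at least $c\min(1,||u|-z|)$. Separate the points within $\kappa\le1$ of $\pm z$ from the others. This gives

$$\int_{A\triangle I}(1+u^2)\phi(u)\,du\le C(\kappa+J/\kappa).$$

The integral is also at most $2$, so it is at most $C\sqrt J$. Both bounds in (2) follow, since their left sides vanish at $A=I$.

For (3), take $a>0$ and $a'=\min(a,z,1)$. Every point of $[a+z-a',\,a+z-a'/2]$ lies in $a+I$ and outside $-a+I$, at distance at least $a'/2$ from their endpoints. Whether or not it belongs to $A$, it contributes at least $ca'$ to the integrand of $J(A,a)$ or of $J(A,-a)$. Hence $J(A,a)+J(A,-a)\ge ca'^2$, which is (3) with $\ell$ in place of $\tilde\ell$. Since $X\ge-1$, truncation at a large $C_0$ preserves the inequality. □

Let $\ell_n,X_n,J_n$ denote these quantities at $A=\mathscr C_n/R$ and $f=\theta^\top x_{n+1}/R$. Then (1) reads $\mathbb EX_\tau\le0$. Put

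$$r=\frac{\mathcal E+1}{N},\qquad \bar X=\text{the average of }X_k\text{ over }N/2<k\le N.$$

**Lemma 2.2 (Early and late coverage).** *Let a strategy be valid with $\mathcal E<\infty$. In each instance of its class with $R\ge1$,*

$$0\le\mathbb EJ_n\le\mathbb E\ell_n,\qquad \sum_{n\le N}\mathbb E\ell_n\le\mathcal E,\qquad |\mathbb E\bar X|+\mathbb E\bar X^2\le Cr. \tag{4}$$

*For $n\le N/2$ and $A\in\sigma(h_n)$,*

$$\mathbb E[X_n\mathbf 1_A]\le\mathbb E[\bar X\mathbf 1_A]+Cr. \tag{5}$$

*If in addition $x_{n+1}$ is a function of $h_n$, then*

$$\mathbb E\big|X_n-\mathbb E[\bar X\mid h_n]\big|\le C(r+\mathbb E\ell_n). \tag{6}$$

**Proof of Lemma 2.2:** Validity at time $n$ shows that $\mathbb E\ell_n$ is the sum of the nonnegative terms $\mathbb EJ_n$ and $-\mathbb EX_n/\phi(z)$. With (2) and Jensen's inequality, this gives (4).

Next, stop at $n$ on $A$ and at $k$ on $A^c$, and average over $k>N/2$. This gives $\mathbb E[X_n\mathbf 1_A]+\mathbb E[\bar X\mathbf 1_{A^c}]\le0$, hence (5).

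Finally, let $G=X_n-\mathbb E[\bar X\mid h_n]$. Then $\mathbb EG_+\le Cr$ by (5), while $\mathbb EG\ge\mathbb EX_n\ge-C\,\mathbb E\ell_n$. Use $|G|=2G_+-G$. □

## 3. Minimax excess length

### 3.1. Known noise level

**Theorem 3.1 (Known noise).** *Consider all instances with $R=1$. For $d\ge1$ and $N\ge N_0$,*

$$c\,dL(d+L)\ \le\ \inf_{\text{valid strategies}}\mathcal E\ \le\ C\,dL(d+L).$$

The lower bound $d^2L$ uses adaptive designs and deterministic times. The term $dL^2$, when it dominates, comes from a deterministic design and stopping times. With known noise, the two costs therefore add.

### 3.2. Unknown noise level

**Theorem 3.2 (Unknown noise).** *Consider all instances with $R\in[1,2]$. For $d\ge2$ and $N\ge N_0$,*

$$c\left[\Big(\frac{NdL}{\ln\ln N}\Big)^{1/3}+dL(d+L)\right]\le\inf_{\text{valid strategies}}\mathcal E\le C\left[(NdL)^{1/3}+dL(d+L)\right].$$

The new term requires all three difficulties.

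**Proposition 3.3 (Removing one difficulty).** *Let $R\in[1,2]$ be unknown, $d\ge1$ and $N\ge N_0$.*

*(i) If (1) is required only at deterministic times, the minimax excess length is at most $CdL(d+L)$.*

*(ii) If only deterministic sequences $(x_n)$ are allowed, it lies between $cN^{1/3}$ and $C[N^{1/3}+dL(d+L)]$.*

**Discussion.** The rate in Theorem 3.2 can be read as follows. A stopping rule can select the downward fluctuations of a noise estimate. A learner who updates that estimate until time $T$ therefore needs a safety margin, of total cost $\sqrt T$. After $T$ the learner can freeze the estimate. Its random error then cancels to first order, but its bias does not. An adaptive design can conceal a bias of order $dL/T$, which is paid at every remaining step. Minimizing $\sqrt T+NdL/T$ gives $(NdL)^{1/3}$.

## 4. Self-normalized constructions

If $N\le C_1d^2$, the interval $[-1-2z,1+2z]$ is valid and has excess length at most $CN\le Cd^2L$. We therefore assume $N\ge C_1d^2$, with $C_1$ large. Then $L\ge1$, and $\eta=d^2/N$ is small and satisfies $\ln(1/\eta)\le L$.

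**Lemma 4.1 (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1).** *Let $V$ be positive definite and $V_n=V+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\eta'$, for all $n$,*

$$\Big\|\sum_{i\le n}x_i\xi_i\Big\|_{V_n^{-1}}^2\le\ln\frac{\det V_n}{\det V}+2\ln\frac1{\eta'}.$$

By conditioning, the sums may start after a stopping time at which $V$ is known.

### 4.1. Mean estimates

A single ridge estimate gives a bound of order $d^2L^2$ on the sum of squared confidence radii. We reduce this by nested restarts. Restarting at several scales is familiar in online learning (Hazan and Seshadhri, 2009), and using the determinant as a clock follows Abbasi-Yadkori et al. (2011). Write $v_n=n^{-1}\sum_{i\le n}\xi_i^2$.

**Lemma 4.2 (Restarted least squares).** *There are statistics $\hat f_n$, $w_n\in[0,1]$ and $\hat v_n\ge0$ of $(h_n,x_{n+1})$, and a number $D\in[1,CdL]$, with the following properties in every instance with $R\le2$. Surely,*

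$$\sum_{n\le N}w_n^2\le CdL(d+L),\qquad \hat v_n\le R^2v_n+D/n.$$

*On an event $\Omega$ of probability at least $1-\eta$, for all $n\le N$,*

$$|\hat f_n-\theta^\top x_{n+1}|\le w_n,\qquad \hat v_n\ge R^2v_n.$$

**Proof of Lemma 4.2:**

**1. Construction.** Let $g_k=23d\,4^k$, and let $H\ge0$ be the least integer with $g_H\ge2dL$. Then $4^H\le L$. Each level $k=0,\dots,H$ stores a pair $(\mu^k,V^k)$. An observation $(x,y)$ adds $xx^\top$ to $V^k$ and $xy$ to $V^k\mu^k$.

Level $H$ starts from $(0,dI)$ and is never restarted. To restart level $k<H$, set

$$(\mu^k,V^k)\leftarrow(\mu^{k+1},V^{k+1}/16).$$

Initialize the lower levels in this way. After each update, visit $k=H-1,\dots,0$. Restart level $k$ if level $k+1$ has just restarted, or if $\ln\det V^k$ has grown by more than $g_k$ since its last start. The periods between starts are called epochs.

**2. Counting epochs.** Over $N+1$ updates, let $M_k$ be the number of epochs at level $k$, and let $\Gamma_k$ be the total growth of $\ln\det V^k$ due to updates. We have $M_H=1$ and $\Gamma_H\le d\ln(1+(N+1)/d^2)\le2dL$.

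An epoch of level $k$ lies inside one of level $k+1$. Since $\det(V/16+A)\le\det(V+A)$ for $A\succeq0$, its growth exceeds that of level $k+1$ over the same updates by at most $d\ln16\le g_k/2$. Therefore

$$\Gamma_k\le\Gamma_{k+1}+M_kd\ln16,\qquad M_k\le M_{k+1}+2\Gamma_{k+1}/g_k.$$

Downward induction gives $M_k\le6\cdot4^{H-k}$ and $\Gamma_k\le2g_H$. Indeed, the second inequality gives $M_k\le(3/2+4)4^{H-k}$, and summing the first gives $\Gamma_k\le g_H+8\cdot4^Hd\ln16\le2g_H$.

**3. Confidence radii.** There are at most $8\cdot4^H$ epochs. Let $\Omega$ be the event that Lemma 4.1 holds in all of them, with $\eta'=\eta/(8\cdot4^H)$. Put $\varrho=4\sqrt{g_0+2\ln(1/\eta')}$, so that $\varrho^2\le C(d+L)$.

On $\Omega$, after each round of restarts, we have $\|\mu^k-\theta\|_{V^k}\le2^k\varrho$. This again follows by downward induction. At the start of an epoch the error is at most $2^{k+1}\varrho/4$, or at most $\sqrt d\le\varrho/2$ when $k=H$. During the epoch, the ridge formula bounds it by its initial value plus $R$ times the self-normalized noise norm. This last term is at most $2\sqrt{g_k+2\ln(1/\eta')}\le2^k\varrho/2$.

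After $n$ observations, set $w_n=\min(1,\varrho\|x_{n+1}\|_{(V^0)^{-1}})$. Let $\hat f_n=x_{n+1}^\top\mu^0$ if $w_n<1$, and $\hat f_n=0$ otherwise. Since $\min(1,u)\le2\ln(1+u)$, we get $\sum w_n^2\le2\varrho^2\Gamma_0\le CdL(d+L)$.

**4. Residuals.** Let $\mathrm{RSS}_n=\min_{\|\vartheta\|\le1}\sum_{i\le n}(y_i-\vartheta^\top x_i)^2$. Taking $\vartheta=\theta$ shows that $\mathrm{RSS}_n\le nR^2v_n$. Adding $d\|\vartheta-\theta\|^2\le4d$ and completing the square gives

$$\mathrm{RSS}_n+4d\ge nR^2v_n-R^2\Big\|\sum_{i\le n}x_i\xi_i\Big\|^2_{(V^H)^{-1}}.$$

It suffices to take $D=4d+8dL+8\ln(1/\eta')$ and $\hat v_n=(\mathrm{RSS}_n+D)/n$. □

### 4.2. Variance estimates

**Lemma 4.3 (Calibration).** *Let $R\in[1,2]$. Let $W\in[0,2]$ be a random variable of known law, possibly depending on future noise, with $\mathbb E(W-1)^2\le\nu$. Suppose that a statistic $\hat W_n\ge0$ satisfies $\hat W_n\ge R^2W$ on $\Omega$. For suitable $C_2,C_3$, define*

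$$\alpha=\frac{z+C_2(\nu+\eta)}{\mathbb E\sqrt W},\qquad \mathscr C_n=\Big[\hat f_n\pm\big(\alpha\hat W_n^{1/2}+C_3w_n^2\big)\Big].$$

*If $\nu+\eta\le c$, then $\mathbb EX_n\le0$. If the same $W$ serves for every $n$, then $\mathbb E\max_{n\le N}X_n\le0$, so the strategy is valid.*

**Proof of Lemma 4.3:** We have $\mathbb E\sqrt W\ge1-\sqrt\nu$ and $\operatorname{Var}\sqrt W\le\nu$. For small $\nu+\eta$, this gives $\alpha\le2(z+1)$. Taylor's formula around the mean, with $|Q''|\le1/4$, yields

$$2\,\mathbb EQ(\alpha\sqrt W)\le\delta-2\phi(z+1)C_2(\nu+\eta)+(z+1)^2\nu\le\delta-\eta$$

for a suitable $C_2$.

We next show that, for $0\le a\le3(z+1)$ and $|u|\le w\le1$,

$$\mathbb P(|\xi_1+u|>a+C_3w^2)\le2Q(a). \tag{7}$$

If $C_3w^2>1$, this is the triangle inequality. Otherwise, use

$$\mathbb P(|\xi_1+u|\le a')=e^{-u^2/2}\int_{-a'}^{a'}\phi(s)\cosh(su)\,ds$$

to bound the left side of (7) by $2Q(a+C_3w^2)+w^2/2$. This is at most $2Q(a)$ when $4C_3\phi(3z+4)\ge1$.

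Apply (7) in units of $R$, noting that $w_n^2/R\ge(w_n/R)^2$. We obtain the pathwise bound $X_n+\delta\le2Q(\alpha\sqrt W)+\mathbf 1_{\Omega^c}$, which proves both claims. □

**Proof of Theorem 3.1, upper bound:** Take $W=\hat W_n=1$ and $\nu=0$. The excess length is at most $CN\eta+C\,\mathbb E\sum w_n^2\le CdL(d+L)$. □

**Proof of Theorem 3.2, upper bound:**

**1. A frozen running minimum.** Let $T$ be the least power of two above $(NdL)^{2/3}$, and put $b_k=T^{1/4}k^{-3/4}$. Let $\mathcal K$ be the set of powers of two $k\le T$ with $b_k\le1/2$. Define

$$W=\min\Big\{2,\ \min_{k\in\mathcal K}\frac{v_k}{1-b_k}\Big\},\qquad \hat W_n=\min\Big\{8,\ \min_{k\in\mathcal K,\,k\le n}\frac{\hat v_k}{1-b_k}\Big\},$$

where an empty minimum is $+\infty$. Then $\hat W_n\ge R^2W$ on $\Omega$.

Since $\mathbb E|v_k-1|^{10}\le Ck^{-5}$,

$$\mathbb E(1-W)_+^2\le4\sum_{k\in\mathcal K}\mathbb E(1-b_k-v_k)_+^2\le C\sum_{k\in\mathcal K}\frac{k^{-5}}{b_k^8}\le\frac CT.$$

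Also $W-1\le v_T/(1-b_T)-1\le2|v_T-1|+2b_T$, and the last variable has second moment at most $C/T$. Lemma 4.3 applies with $\nu=C/T$, so the strategy is valid.

**2. Length after time $T$.** Let $k^*$ attain the inner minimum in $W$. If $k^*=k$, then either $v_k\le1-b_k/2$ or $v_T/(1-b_T)\ge1+b_k/2$. The preceding moment bounds give

$$\mathbb P(k^*=k)\le\frac{C}{k^5b_k^{10}}+\frac{C}{Tb_k^2}\le C(k/T)^{3/2}.$$

Hence $\mathbb E[1/k^*]\le C/T$. For $n\ge T$, we have $\hat W_n^{1/2}\le R\sqrt W+2D/k^*$ on $\{1/2\le W<2\}$. The complement has probability at most $C/T$, and $\hat W_n\le8$. Thus

$$\alpha\,\mathbb E\hat W_n^{1/2}-zR\le C(\eta+D/T).$$

**3. Length before time $T$.** Let $k$ be the largest power of two with $k\le n$. If $k\in\mathcal K$, then $\mathbb E\hat W_n\le(R^2+D/k)(1+2b_k)$. Otherwise $b_k>1/2$ and $\hat W_n\le8$. Since $\alpha\le z+C(T^{-1/2}+\eta)$, both cases give

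$$\alpha\,\mathbb E\hat W_n^{1/2}-zR\le C(\eta+b_n+D/n).$$

Summing over $n$, and adding the contribution of $w_n^2$, we obtain

$$\mathcal E\le C\big[\sqrt T+ND/T+D\ln(eN)+dL(d+L)\big],$$

which is the claimed bound. □

**Proof of Proposition 3.3, upper bounds:** For (i), apply Lemma 4.3 at time $n$ with $W=\min(2,v_n)$, $\hat W_n=\min(8,\hat v_n)$ and $\nu=2/n$. Use the constant interval for the first $C$ steps. As in Step 2, step $n$ costs at most $C(\eta+D/n+\mathbb Ew_n^2)$.

For (ii), use recursive residuals (Brown, Durbin and Evans, 1975). The spaces $\{u\in\mathbb R^n:\sum_i u_ix_i=0\}$ are nested and have dimension at least $n-d$. In a nested orthonormal basis, the coordinates of $(y_i)$ are independent $\mathcal N(0,R^2)$ variables, the $k$th being known by time $k+d$. Use these in place of $R\xi_k$ to define $v_k$, and take $\hat v_k=R^2v_k$. The preceding construction applies with $D=0$, a delay of $d$ steps, and $T$ of order $N^{2/3}$. It costs at most $C[\sqrt T+N/T+dL(d+L)]$. □

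## 5. Lower bound techniques

Fix a valid strategy with $\mathcal E<\infty$. We use mixtures of instances in which the design may depend on the sampled $(\theta,R)$. For each fixed $(\theta,R)$, such a design is an ordinary function of the history and the seed, so (1) applies.

### 5.1. Known noise level

**Proof of Theorem 3.1, lower bound:** Draw $\theta\sim\mathcal N(0,I/\lambda)$, with $\lambda=8(d+\ln N)$. Then $\mathbb P(\|\theta\|>1)\le2^{d/2}e^{-\lambda/4}\le N^{-2}$. Since $\tilde\ell_n\le C_0$, (4) shows that, for any one design, the sum of $\mathbb E\tilde\ell_n$ over any set of times is at most $\mathcal E+C/N$.

**1. A concealed adaptive query.** In the reference design, the $x_i$ are independent and uniform on the unit sphere. Given $h_n$, the law of $\theta$ is $\mathcal N(\mu,\Sigma)$, where $\Sigma^{-1}=\lambda I+\sum_{i\le n}x_ix_i^\top$. Thus $U=\Sigma^{-1/2}(\theta-\mu)$ is standard Gaussian and independent of $h_n$.

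Change only the next point, to $x_{n+1}=\sigma U/\|U\|$ with an independent fair sign $\sigma$. The law of $(h_n,x_{n+1})$ is unchanged, and so is $\mathbb E\tilde\ell_n$. Now

$$\theta^\top x_{n+1}=\mu^\top x_{n+1}+\sigma a,\qquad a=\|U\|\,x_{n+1}^\top\Sigma^{1/2}x_{n+1},$$

where $\sigma$, $\|U\|$, $x_{n+1}$ and $h_n$ are independent.

By Jensen's inequality, $a^2\ge\|U\|^2/(x_{n+1}^\top\Sigma^{-1}x_{n+1})$. The denominator has mean $\lambda+n/d$, and $\mathbb P(\|U\|^2\ge d/2)\ge1/12$ by the Paley–Zygmund inequality. Validity under the changed design gives $\mathbb EX_n\le N^{-2}$. Averaging (3), we obtain

$$\mathbb E\tilde\ell_n\ge\frac{cd}{\lambda+n/d}-CN^{-2}.$$

Sum these inequalities under the reference design. Since $d\lambda+1\le18d^2(1+L)$,

$$\mathcal E+C/N\ge cd^2\ln\Big(1+\frac{e^L-1}{18(1+L)}\Big)\ge cd^2L.$$

The term $C/N$ is negligible because $d^2L\ge\ln(1+N)$.

**2. Stopping at a rare error.** It remains to treat $L\ge d$, in which case $d\le\ln(1+N)$. We may assume $r\le N^{-3/4}$, since otherwise $\mathcal E+1\ge N^{1/4}$ already suffices.

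Let the design cycle through the coordinate vectors. Given $h_n$, the variable $f=\theta^\top x_{n+1}$ is Gaussian, with some mean $\bar f$ and variance $s_n^2=(\lambda+\lfloor n/d\rfloor)^{-1}$. Choose $K$ with $2Q(K)=N^{-1/4}$. Then $c\ln N\le K^2\le\lambda$.

Under the mixture, the event $A=\{|f-\bar f|\ge Ks_n\}$ has probability $N^{-1/4}$ and is independent of $h_n$. For each fixed $\theta$, however, it belongs to $\sigma(h_n)$. For $n\le N/2$, (4), (5) and the Cauchy–Schwarz inequality give

$$\mathbb E[X_n\mathbf 1_A]\le C\sqrt{r\,\mathbb P(A)}+Cr+N^{-2}\le CN^{-1/2}.$$

Given $A$ and $h_n$, the variable $f-\bar f$ is symmetric. Averaging (3) conditionally on $A$ therefore gives

$$\mathbb E\tilde\ell_n\ge cK^2s_n^2-CN^{-1/4}.$$

Summing over $n\le N^{1/4}$ yields $\mathcal E+C\ge cd\ln^2N$, which completes the proof. □

### 5.2. Unknown noise level

We show that, when $\mathcal E$ is small, late coverage must depend on the empirical variance of the early observations. We then construct designs that inflate this variance while leaving $R$ unchanged. Each block of the design is a feedback scheme of Schalkwijk and Kailath (1966). Feeding past estimates into a regressor also underlies the examples of Lai and Wei (1982), Khamaru et al. (2021) and Lattimore (2023).

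**Proof of Theorem 3.2, lower bound:** Theorem 3.1 supplies the term $dL(d+L)$. If $N<d^5$, then $(NdL)^{1/3}\le Cd^2L$, because $L\ge\frac12\min(1,N/d^2)$. We may thus assume $N\ge d^5$.

**1. Parameters.** Put

$$m=\max(1,\lfloor d/4\rfloor),\qquad \gamma=\frac{m\ln N}{8},\qquad K=C_4\sqrt{\ln\ln N},$$

$$T=\lceil(KN\gamma)^{2/3}\rceil,\qquad \varepsilon=\gamma/T,\qquad B=\lceil T/m\rceil.$$

The constant $C_4$ is chosen in Step 5. Since $\gamma\le N^{1/5}\ln N$, for large $N$ we have

$$1\le\gamma^3\le T\le N/2,\qquad \varepsilon\le N^{-1/2},\qquad B\ge2,\qquad 2\le K\le\sqrt{T/2}.$$

Let $\beta=(2m)^{-1/2}$, $\lambda=64m\ln N$, and $a_i=(\lambda\varepsilon(1+\varepsilon)^i)^{1/2}$ for $0\le i<B$. As $(1+\varepsilon)^i\le e^{\gamma/m}=N^{1/8}$, we have $a_i^2\le1/2$.

**2. A feedback design.** Divide the first $mB$ steps into $m$ blocks of length $B$. Give each block two pairs of coordinates, all pairs being disjoint, and select one of the two by a fair coin. If $d<4$, there is one block and we use a single pair.

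Let $(u,v)$ be the selected pair, and let $y'_0,y'_1,\dots$ be the responses in the block. Starting from $\mu_0=0$, use the points

$$x'_i=a_i\big(\mathbf e_u-[\mu_i/\beta]\,\mathbf e_v\big),\qquad \mu_{i+1}=\mu_i+\frac{a_iy'_i}{\lambda(1+\varepsilon)^{i+1}},$$

where $[\cdot]$ denotes clipping to $[-1,1]$. These points lie in the unit ball. After the last block, use $x_i=0$.

In the reference mixture, $\theta=0$ and $t=\ln R$ has density $q(t)\propto\sin^2(\pi t/\ln2)$ on $[0,\ln2]$. By (4), some integer $n\in[T/2,T)$, not a multiple of $B$, satisfies

$$\mathbb E\ell_n\le s:=C(\mathcal E+1)/T.$$

Fix this $n$, and change the design to $x_i=0$ for all $i>n+1$. This leaves $\mathbb E\ell_n$ unchanged. Also, $x_{n+1}$ is a function of $h_n$, since no new coin is drawn at that step. From now on, $\mathbb P$ and $\mathbb E$ refer to this mixture.

**3. Coverage depends on the early variance.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with a cutoff. Let $p_t$ be the density of $(y_1,\dots,y_n)$, and put

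$$Z=\frac1{\sqrt{2n}}\sum_{i\le n}(y_i^2e^{-2t}-1).$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\chi(u)=\chi_0(u/K)$. Since $\partial_tp_t=\sqrt{2n}\,Zp_t$ and $\partial_tZ=-\sqrt{2n}-2Z$,

$$\partial_t\big(\chi(Z)p_t\big)=\sqrt{2n}\,\psi(Z)p_t,\qquad \psi(u)=u\chi(u)-\big(1+u\sqrt{2/n}\big)\chi'(u).$$

We have $|\psi|\le CK$, $|\psi'|+|\psi''|\le C$, and $\psi(u)=u$ on $[-K,K]$. Moreover $\mathbb E\psi(Z)=0$, because $\mathbb E[\chi(Z)\mid t]$ does not depend on $t$.

Given the responses and the coins, $\mathscr C_n$ does not depend on $t$. Hence $\partial_tX_n=\int_{\mathscr C_n/R}(1-u^2)\phi(u)\,du$. Chebyshev's inequality gives $\mathbb E\chi(Z)\ge3/4$, so (2) and (4) yield

$$\mathbb E[\chi(Z)\partial_tX_n]\ge c-C\sqrt s.$$

Integration by parts in $t$ gives

$$\mathbb E[\chi(Z)\partial_tX_n]+\sqrt{2n}\,\mathbb E[X_n\psi(Z)]=-\mathbb E\Big[X_n\chi(Z)\frac{q'(t)}{q(t)}\Big].$$

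The right side has modulus at most $C\sqrt s$, since $\mathbb EX_n^2\le Cs$ and $\int q'^2/q<\infty$. Finally, apply (6) for each $t$ to replace $X_n$ by $\bar X$. As $r\le Cs$, we obtain

$$c\le\sqrt s+Ks\sqrt T+\sqrt T\,\big|\mathbb E[\bar X\psi(Z)]\big|. \tag{8}$$

**4. Concealed changes of variance.** Write $Z=\sum_j\zeta_j$, where $\zeta_j$ collects the terms in block $j$. Let $\omega_j$ be any function of $\zeta_1,\dots,\zeta_{j-1}$ with $|\omega_j|\le C$. We claim that

$$\sqrt T\,\Big|\mathbb E\Big[\bar X\sum_j\omega_j\zeta_j\Big]\Big|\le C\big(r/\varepsilon+\gamma\sqrt r\big). \tag{9}$$

By scaling and taking positive and negative parts, we may assume $\omega_j\in[0,1]$.

Call a pair *active* if $\theta_u\sim\mathcal N(0,R^2/\lambda)$ and $\theta_v=\beta$. An inactive pair has both coordinates zero. Without clipping, an active pair produces

$$y'_i=a_i(\theta_u-\mu_i)+R\xi'_i,$$

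where $\xi'_i$ is the noise at that step. We have $\lambda+\sum_{l<i}a_l^2=\lambda(1+\varepsilon)^i$. Gaussian updating therefore shows that, given $R$ and the past, $\theta_u$ has law $\mathcal N\big(\mu_i,R^2/(\lambda(1+\varepsilon)^i)\big)$. It follows that, given $R$, the $y'_i$ are independent $\mathcal N(0,(1+\varepsilon)R^2)$ variables.

Define an alternative mixture with the same law of $R$. In each block, independently, make one uniformly chosen pair active. The design selects the active pair with probability $\omega_j$. The selected pair is then uniform, independently of the past and of whether it is active. If $d<4$, instead make the single pair active with the constant probability $\omega_1$. As before, $x_i=0$ for $i>n+1$.

Without clipping, the law of $R$, the selections and the responses has density

$$\Lambda=\prod_j\big(1+\omega_j(\Lambda_j-1)\big)$$

with respect to $\mathbb P$. Here $\Lambda_j$ is the likelihood ratio of variance $(1+\varepsilon)R^2$ against $R^2$, for the $k_j$ observations of block $j$ up to time $n+1$.

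In an active pair, $\theta_u$ and every $\mu_i$ are centered Gaussian given $R$, with variance at most $4/\lambda$. Each exceeds $\beta$ in modulus with probability at most $2N^{-4}$. Outside an event of probability $N^{-2}$, clipping thus leaves the responses unchanged and $\|\theta\|^2\le2m\beta^2=1$.

Since the late design points vanish, $\bar X$ is the same bounded function of $R$ and the data in both mixtures. Applying (4) to their admissible instances gives

$$\big|\mathbb E[\bar X(\Lambda-1)]\big|\le Cr. \tag{10}$$

We now linearize $\Lambda$. Let $S_j$ be the sum of $y_i^2/R^2-1$ over the same $k_j$ observations. Direct integration gives

$$\mathbb E\Lambda_j^2=(1-\varepsilon^2)^{-k_j/2},\qquad \mathbb E[\Lambda_jS_j]=k_j\varepsilon,\qquad \mathbb ES_j^2=2k_j.$$

Let $\Lambda_{<j}$ be the product of the first $j-1$ factors of $\Lambda$. Since $\varepsilon^2T\le1$,

$$\mathbb E(\Lambda_j-1)^2\le Ck_j\varepsilon^2,\qquad \mathbb E(\Lambda_{<j}-1)^2\le CT\varepsilon^2,\qquad \mathbb E\big(\Lambda_j-1-\tfrac\varepsilon2S_j\big)^2\le Ck_j^2\varepsilon^4.$$

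In the identity

$$\Lambda-1-\frac\varepsilon2\sum_j\omega_jS_j=\sum_j\omega_j\Big[(\Lambda_{<j}-1)(\Lambda_j-1)+\Lambda_j-1-\frac\varepsilon2S_j\Big],$$

the summands are martingale differences, and the blocks are independent under $\mathbb P$ given $R$. The $L^2$ norm of the sum is therefore at most $C\varepsilon^2T=C\varepsilon\gamma$.

Also, $\sum_j\omega_jS_j$ differs from $\sqrt{2n}\sum_j\omega_j\zeta_j$ only by the term for $y_{n+1}$, whose $L^2$ norm is at most $\sqrt2$. Combining these bounds with (10) and $\mathbb E\bar X^2\le Cr$ proves (9).

**5. A martingale approximation.** Put $Z_{-j}=Z-\zeta_j$ and choose

$$\omega_j=\mathbb E[\psi'(Z_{-j})\mid\zeta_1,\dots,\zeta_{j-1}].$$

These weights are bounded by $C$. Since $\psi$ is linear on $[-K,K]$, Taylor's formula gives

$$\psi(Z)=\psi(Z_{-j})+\zeta_j\psi'(Z_{-j})+\rho_j,\qquad |\rho_j|\le C\zeta_j^2\,\mathbf 1\{|Z_{-j}|+|\zeta_j|\ge K\}.$$

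The $\zeta_j$ are independent and centered. The $j$th Doob martingale difference of $\psi(Z)$ therefore equals $\omega_j\zeta_j$ plus the $j$th martingale difference of $\rho_j$.

We have $\mathbb E\zeta_j^8\le C(B/n)^4\le Cm^{-4}$. As $K\le\sqrt n$, Bernstein's inequality gives $\mathbb P(|Z_{-j}|+|\zeta_j|\ge K)\le Ce^{-cK^2}$. By orthogonality and the Cauchy–Schwarz inequality,

$$\mathbb E\Big(\psi(Z)-\sum_j\omega_j\zeta_j\Big)^2\le\sum_j\mathbb E\rho_j^2\le\frac{Ce^{-cK^2}}{m}\le\frac C\gamma, \tag{11}$$

where $C_4$ is chosen so that $e^{-cK^2}\le1/\ln N$.

**6. Conclusion.** Let $\kappa=r/\varepsilon$, so that $\mathcal E+1=\kappa N\gamma/T$. The choice of $T$ gives

$$s\le Ks\sqrt T\le C\kappa,\qquad \gamma\sqrt r=\sqrt{\kappa\gamma^3/T}\le\sqrt\kappa.$$

The approximation error (11) contributes at most $C\sqrt{Tr/\gamma}=C\sqrt\kappa$ to (8). Together with (9), this shows that $c\le\kappa+\sqrt\kappa$. Hence $\kappa\ge c$, and

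$$\mathcal E+1\ge c\Big(\frac{N\gamma}{K^2}\Big)^{1/3}\ge c\Big(\frac{NdL}{\ln\ln N}\Big)^{1/3}.$$

The additive constant is absorbed for $N\ge N_0$. □

**Proof of Proposition 3.3(ii), lower bound:** Take $x_i=0$ for all $i$, $K=2$ and $T=\lceil N^{2/3}\rceil$. Choose $n\in[T/2,T)$ with $\mathbb E\ell_n\le s=C(\mathcal E+1)/T$. Step 3 uses only the reference instances, so (8) still holds. Its last term is at most $C\sqrt{Tr}$. This forces $\mathcal E+1\ge cN^{1/3}$. □

## 6. Discussion

For Gaussian noise, a known horizon and fixed $d\ge2$, the $\sqrt N$ cost of assembling an interval from parameter confidence bounds can be reduced to order $\ln^2N$ when the noise level is known, and no further. When the level is unknown, the best possible order lies between $(N\ln N/\ln\ln N)^{1/3}$ and $(N\ln N)^{1/3}$. This is strictly larger than the order $N^{1/3}$ for deterministic designs. The log-determinant that appears in Maillard's variance bounds thus affects every valid strategy, including those that never estimate the variance explicitly.

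We have not closed the factor $(\ln\ln N)^{1/3}$ in Theorem 3.2, which enters through the cutoff $K$. The upper bounds use the Gaussian form of the noise. The lower bounds also apply, on Gaussian instances, to strategies that are valid for a larger noise class. They rely on the design being hidden from the learner, and we leave the case of a known design open.
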